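\documentclass[12pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}

\newcommand{\bbn}{\mathbb N}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\ldim}{\operatorname{Ldim}}
\newcommand{\crs}{\operatorname{cr}}
\newcommand{\adv}{\operatorname{adv}}
\newcommand{\eps}{\varepsilon}

\title{\emph{Teachers, Learners and Divided Data}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A correctly labelled data stream is divided among $k\ge2$ teachers. They do not know the target, cannot communicate with one another and receive no feedback. Each passes a selection of its data to a learner, whose hypothesis, not necessarily a member of the class, must at all times agree with all the data, passed or not. We determine when a bounded selection suffices.

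If an adversary divides the stream and computability is not required, the optimal number of examples per teacher is within a factor of two of a new parameter, the crossing dimension. This parameter is infinite for a class of Littlestone dimension at most three. If a stream fixed in advance is divided uniformly at random, then for Littlestone dimension $d$, $O(d\log(dk/\delta))$ examples per teacher suffice with probability $1-\delta$, however long the stream is. For two teachers this bound is optimal in the worst case. Finite Littlestone dimension remains necessary and sufficient when the examples are routed independently with unknown probabilities bounded away from zero. If the teachers may wait for the end of a finite, uniformly divided stream, the condition becomes finite VC dimension.
\end{abstract}

\maketitle

\section{Introduction}

This paper asks whether data can still be filtered without loss when no filter sees all of it. Beros and de la Higuera \cite{BH} introduced teachers that read a stream, without knowing the target, and pass a selection to a learner. They showed that the amount of data such a teacher must pass is governed by the number of mind-changes needed for learning. Their argument depends on the teacher being able to compute the learner's hypothesis. If the stream is divided between two teachers who work in isolation, neither can do so. An example that looks redundant to one teacher may be exactly the one on which the other's selection misleads the learner.

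We work with labelled examples and require the learner's hypothesis to agree with the whole stream so far. For one teacher, the number of examples needed is the Littlestone dimension. The first question is what replaces it when an adversary divides the stream. We define the \emph{crossing dimension} and prove that, if computability is not required, it gives the optimal cost within a factor of two for every number of teachers beyond one. It can be infinite when one teacher needs only three examples. Moreover, two deterministic teachers who send finitely many messages cannot convey the regular languages in the limit, even if the learner may put finitely many questions to a membership oracle.

The second question is whether this obstruction survives when a stream fixed in advance is divided at random. Our main result is that it does not. Under uniform routing, any predictor that makes $d$ mistakes yields $k$ teachers who each pass $O(d\log(dk/\delta))$ examples and who keep the learner consistent forever with probability $1-\delta$. One of them attaches short tags to some examples, and the others only select. The idea is that a teacher can infer from its own data which of its examples another teacher's hypothesis will misclassify. The logarithmic factor is necessary for two teachers. Over a fixed alphabet, a regular language with $s\ge2$ states can then be conveyed with $O(s\log s\,\log(sk/\delta))$ examples per teacher.

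Exact uniformity is not needed. If the examples are routed independently and each teacher receives each example with an unknown probability of at least $\eps$, then $\eps^{-O(d)}\log^2(1/\delta)$ examples suffice for Littlestone dimension $d$. Finally, if the teachers may wait until a finite, uniformly divided stream has ended, a bounded selection exists exactly for the classes of finite VC dimension.

Learning from distributed data has been studied by Balcan et al.~\cite{BBFM}, Daum\'e et al.~\cite{DPSV} and Kane et al.~\cite{KLMY}. Their general protocols are interactive. In particular, \cite{BBFM} exploits mistake bounds by broadcasting counterexamples, and gives a one-round protocol for intersection-closed classes. Maintaining an answer at all times is the subject of distributed monitoring \cite{CMY}, and random partitions are known to help in approximate optimization \cite{MZ}. For a single teacher who sees an entire finite sample, the problem is sample compression, for which Moran and Yehudayoff \cite{MY} proved that finite VC dimension suffices.

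Several of our tools have precedents. Average degree plays a similar role in one-inclusion prediction \cite{HLW} and non-clashing teaching \cite{KSZ}. Selecting examples by the disagreement of a committee goes back to \cite{SOS}, and copies of an online learner trained on random parts of a stream are used for privacy in \cite{KMMNS}. Lemma \ref{questions} is an online analogue of Clarkson's sampling lemma \cite{Cl}.

Our contribution is to characterize, in each of the settings above, the classes for which exact consistency can be achieved with a bounded selection and no interaction.

\section{Background}

Throughout, $X$ is a countable set and $\cH$ is a non-empty class of functions $X\to\{0,1\}$, which we also regard as subsets of $X$. We write $[n]=\{1,\dots,n\}$ and assume $0<\delta\le1/2$ in all upper bounds. We use the following notation and facts.

\begin{enumerate}
\item An \emph{example} is a pair $(x,y)\in X\times\{0,1\}$. A \emph{hypothesis} is any function $X\to\{0,1\}$. A finite or infinite sequence of examples is \emph{realizable} if some $h\in\cH$, called a \emph{target}, agrees with all of it. A \emph{stream} is a realizable sequence $z_1z_2\cdots$. Repetitions are allowed. An \emph{informant} is a stream that mentions every point of $X$.

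\item A complete binary tree whose inner nodes are labelled by points is \emph{shattered} if the sequence of examples along each branch is realizable. The \emph{Littlestone dimension} $\ldim(\cH)$ is the supremum of the depths of shattered trees.

\item A \emph{predictor} $A$ maps finite realizable sequences to hypotheses. A \emph{mistake sequence} for $A$ is a realizable sequence in which each $z_i$ disagrees with $A(z_1\cdots z_{i-1})$. We write $d_A(h)$ for the supremum of the lengths of mistake sequences with target $h$. Littlestone \cite{Li} proved that $\ldim(\cH)\le d$ if and only if some $A$ has $d_A(h)\le d$ for all $h\in\cH$. We assume that $A(\lambda)$ agrees with $\lambda$, since correcting it on the points of $\lambda$ creates no new mistake sequence.

\item By Sauer's lemma, a class of VC dimension $v$ induces at most $(r+1)^v$ labellings of $r$ points.

\item A binomial variable with mean at most $\mu$ exceeds $2\mu$ with probability at most $e^{-\mu/3}$. One with mean at least $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$.

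\item The empirical distribution function of $t$ independent samples differs somewhere from the true one by more than $\eta$ with probability at most $2e^{-2t\eta^2}$. This is the Dvoretzky--Kiefer--Wolfowitz inequality with Massart's constant \cite{Ma}.
\end{enumerate}

\begin{Definition}
\
\begin{enumerate}
\item A \emph{teacher} is a map $T$ from finite sequences of examples to finite sequences of messages. It maps the empty sequence to the empty sequence, and $T(\sigma)$ is a prefix of $T(\sigma z)$. It \emph{speaks at} $\sigma z$ if $T(\sigma z)\ne T(\sigma)$.

\item A \emph{$k$-team} consists of teachers $T_1,\dots,T_k$ and a learner $M$. A \emph{routing} assigns each position of the stream to one teacher. If $\sigma_j$ is the subsequence of $z_1\cdots z_\tau$ assigned to $T_j$, the hypothesis at time $\tau$ is $M(T_1(\sigma_1),\dots,T_k(\sigma_k))$.

\item The team is \emph{consistent} on a routed stream if, for every $\tau$, its hypothesis at time $\tau$ agrees with $z_1\cdots z_\tau$. Its \emph{cost} is the supremum, over all runs, of the number of messages sent by a single teacher.
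\end{enumerate}
\end{Definition}

Our lower bounds on cost allow arbitrary messages, and randomized teams may share their coins. In our constructions coins are private, and every message is an example that the teacher has received, sometimes with a short tag. Unlike \cite{BH}, we do not assume computability unless we say so.

A team that is consistent on an informant and sends finitely many messages identifies the target in the limit. Inconsistency on an infinite stream is the increasing union of the corresponding events for its prefixes. Failure probabilities therefore need only be bounded for finite streams.

\begin{Proposition}\label{one}
\
\begin{enumerate}
\item The least cost of a deterministic $1$-team that is always consistent is $\ldim(\cH)$.
\item Let the routing be drawn independently of the stream. If a $k$-team of cost $m$ is consistent on every stream with probability greater than $1/2$, then $\ldim(\cH)\le 2km$.
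\end{enumerate}
\end{Proposition}

\begin{proof}
Let $A$ be an optimal predictor and let $\lambda$ be the sequence passed so far. The learner outputs $A(\lambda)$. As long as this disagrees with an example the teacher has received, the teacher passes such an example. Then $\lambda$ is a mistake sequence, so its length is at most $\ldim(\cH)$. Conversely, an adversary can descend a shattered tree, contradicting the current hypothesis at each step and so forcing the teacher to speak.

For (2), present a uniformly random branch of a shattered tree of depth $n$. The number of examples that contradict the current hypothesis is binomial with parameters $n$ and $1/2$. On a consistent run each of them makes some teacher speak. This number is therefore at most $km$ with probability greater than $1/2$, which implies $km\ge n/2$.
\end{proof}

\section{Adversarial Routing}

\begin{Definition}
We write $\adv_k(\cH)$ for the least cost of a deterministic $k$-team that is consistent on every stream under every routing.
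\end{Definition}

\begin{Example}
Let $\cH$ consist of the zero sets of the members of a $D$-dimensional vector space of functions from $X$ to a field. Each teacher passes a positive example when evaluation at its point is linearly independent of the evaluations at the points it has already passed. The learner outputs the set of points whose evaluations are spanned by those of all passed points. This set contains every positive example and is contained in the target. Thus $\adv_k(\cH)\le D$ for every $k$.
\end{Example}

In this example all teachers treat the label $0$ as the default. When they cannot share a default, even identification in the limit may fail. The next proof uses the locking sequences of Blum and Blum \cite{BB}.

\begin{Proposition}\label{locking}
Let $X$ be infinite and let $\cH$ contain all finite and cofinite sets. No deterministic $2$-team identifies every target in the limit, on every routed informant, with finitely many messages. This remains true if the learner may ask finitely many membership queries on each run.
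\end{Proposition}

\begin{proof}
Suppose there is such a team. There is a finite sequence $\sigma$ of negative examples after which no further negative examples make $T_1$ speak. Otherwise we could alternate between making $T_1$ speak and giving it the next point of $X$, obtaining an informant for $\emptyset$ on which it speaks infinitely often. Let $F$ be the set of points of $\sigma$. The same argument, with target $X\setminus F$, gives a sequence $\sigma'$ of positive examples outside $F$ after which no further such examples make $T_2$ speak.

Let $S$ be any finite set that contains the points of $\sigma'$ and misses $F$. Present $\sigma\sigma'$ followed by an informant for $S$, routing negative examples to $T_1$ and positive examples to $T_2$. The messages do not depend on $S$. Choose $x\notin S\cup F$ that is not queried on this run. The learner behaves identically for $S$ and $S\cup\{x\}$, a contradiction.
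\end{proof}

\subsection{Crossing Graphs}

We now isolate the finite form of this obstruction.

\begin{Definition}
Two finite sequences $\sigma(x,0)$ and $\sigma'(x,1)$ \emph{cross} if both $\sigma\sigma'(x,0)$ and $\sigma\sigma'(x,1)$ are realizable. A \emph{crossing graph} for $\cH$ is a finite non-empty multigraph with the following data.
\begin{enumerate}
\item Each vertex $v$ carries a finite realizable sequence $\sigma_v$.
\item Each edge $uv$ carries a prefix of $\sigma_u$ and a prefix of $\sigma_v$ that cross.
\item Distinct edges at $v$ use distinct prefixes of $\sigma_v$.
\end{enumerate}
The \emph{crossing dimension} $\crs(\cH)$ is the supremum of the average degrees of the crossing graphs for $\cH$.
\end{Definition}

\begin{Example}
Let $\cH$ consist of the initial segments of $[n]$, including the empty one. For each $x\in[n]$, the prefixes of $(1,1)(2,1)\cdots(n,1)$ and of $(n,0)\cdots(2,0)(1,0)$ that end at $x$ cross. This gives two vertices joined by $n$ edges. Hence $\crs(\cH)\ge n$, although $\ldim(\cH)\le\log_2(n+1)$.
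\end{Example}

\begin{Example}\label{grid}
The \emph{grid class} $\cG$ on $\bbn^2$ consists of the rows and the complements of the columns. A predictor can answer $0$ until its first mistake, which leaves at most one row. It can then answer $1$ until its second mistake, which leaves at most one column. It needs at most one further mistake, so $\ldim(\cG)\le3$.

Now take a vertex for each row of $[g]^2$, carrying its cells in order with label $1$. Take a vertex for each column, carrying its cells in order with label $0$. The prefixes of row $i$ and column $j$ that end at $(i,j)$ cross, as witnessed by row $i$ and the complement of column $j$. Thus $K_{g,g}$ is a crossing graph for every $g$, and $\crs(\cG)=\infty$.
\end{Example}

\begin{Lemma}\label{adv-lower}
Let $k\ge2$ and $0\le\delta<1/2$. If a randomized $k$-team of cost $m$ is consistent with probability at least $1-\delta$ on every routed stream, then $m\ge(1-2\delta)\crs(\cH)/2$.
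\end{Lemma}

\begin{proof}
Let $w_j(\alpha)$ be the probability that $T_j$ speaks at $\alpha$. Suppose that $\alpha=\sigma(x,0)$ and $\beta=\sigma'(x,1)$ cross. Give $\sigma$ to $T_1$ and $\sigma'$ to $T_2$. Then give either $(x,0)$ to $T_1$ or $(x,1)$ to $T_2$. Both streams are realizable. If $T_1$ is silent at $\alpha$ and $T_2$ is silent at $\beta$, the two final hypotheses coincide, and one of the runs is inconsistent. Hence $w_1(\alpha)+w_2(\beta)\ge1-2\delta$.

The same holds with the teachers exchanged, so $w=(w_1+w_2)/2$ satisfies $w(\alpha)+w(\beta)\ge1-2\delta$. The sum of $w$ over the non-empty prefixes of any realizable sequence is at most $m$. Summing over the edges of a crossing graph $(V,E)$ gives $(1-2\delta)|E|\le m|V|$.
\end{proof}

\begin{Lemma}\label{weights}
Suppose $c=\crs(\cH)$ is finite. There is a function $w$ from non-empty finite realizable sequences to $[0,1]$ such that $w(\alpha)+w(\beta)\ge1$ whenever $\alpha$ and $\beta$ cross, and the sum of $w$ over the non-empty prefixes of any finite realizable sequence is at most $c/2$.
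\end{Lemma}

\begin{proof}
Each constraint is closed and involves finitely many values of $w$. By compactness, it suffices to treat a finite non-empty set $\mathcal S$ of non-empty realizable sequences that is closed under non-empty prefixes. Write $\preceq$ for the prefix order. Consider the linear program that minimizes $m$ subject to $w\ge0$ and
\[
w(\alpha)+w(\beta)\ge1\quad(\alpha,\beta\in\mathcal S\text{ crossing}),\qquad
\sum_{\alpha\preceq\sigma}w(\alpha)\le m\quad(\sigma\in\mathcal S).
\]
Its dual has a variable $y_P\ge0$ for each crossing pair $P$ and a variable $\mu_\sigma\ge0$ for each $\sigma\in\mathcal S$. It maximizes $\sum_Py_P$ subject to
\[
\sum_\sigma\mu_\sigma=1,\qquad
\sum_{P\ni\alpha}y_P\le\sum_{\sigma\succeq\alpha}\mu_\sigma\quad(\alpha\in\mathcal S).
\]
Take a rational optimal solution with common denominator $N$. Create $N\mu_\sigma$ vertices carrying $\sigma$ and $Ny_P$ edges carrying $P$. For each $\alpha$, the last constraint lets us attach all edge-ends carrying $\alpha$ to distinct vertices whose sequences extend $\alpha$. No loop arises, since a realizable sequence cannot give a point both labels.

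The result is a crossing graph of average degree $2\sum_Py_P$. The common optimum is therefore at most $c/2$. Replacing $w$ by $\min(w,1)$ preserves the constraints.
\end{proof}

\begin{Lemma}\label{adv-upper}
For every $k$, $\adv_k(\cH)\le\crs(\cH)$.
\end{Lemma}

\begin{proof}
Assume that $\crs(\cH)$ is finite and take $w$ from Lemma \ref{weights}. A teacher that has passed the sequence $\lambda$ passes a new example $z$ exactly when $w(\lambda z)\ge1/2$. Every non-empty prefix of $\lambda$ then has weight at least $1/2$, so $|\lambda|\le\crs(\cH)$.

Given $\lambda_1,\dots,\lambda_k$, the learner labels $x$ as follows. If all members of $\cH$ that agree with these sequences give $x$ the same label, it uses that label. Otherwise it uses $1$ exactly when $w(\sigma'(x,1))<1/2$ for some, possibly empty, prefix $\sigma'$ of some $\lambda_j$.

Suppose that $T_i$ has received $(x,y)$. In the first case the learner's label is that of the target. In the second case the example was not passed, so $w(\sigma(x,y))<1/2$ for some prefix $\sigma$ of $\lambda_i$. If $y=1$, the learner is correct by definition. If $y=0$ and the learner answers $1$, then $\sigma(x,0)$ and $\sigma'(x,1)$ have total weight less than $1$. But they cross, since both labels of $x$ are realizable together with $\lambda_1,\dots,\lambda_k$. This is a contradiction.
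\end{proof}

We collect the results of this section.

\begin{Theorem}
Let $k\ge2$.
\begin{enumerate}
\item $\crs(\cH)/2\le\adv_k(\cH)\le\crs(\cH)$.
\item The upper bound is achieved by identical, possibly noncomputable, teachers. They decide on each example as it arrives, use no tags and remember only what they have passed.
\item Randomized teams with failure probability $\delta<1/2$ have cost at least $(1-2\delta)\crs(\cH)/2$.
\item $\adv_1(\cG)\le3$, while $\adv_k(\cG)=\infty$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Combine Lemmas \ref{adv-lower} and \ref{adv-upper}, Proposition \ref{one} and Example \ref{grid}.
\end{proof}

\section{Uniform Routing}

\begin{Definition}
Under \emph{uniform routing}, the stream is fixed in advance and its positions are assigned independently to uniformly random teachers. A team has \emph{error $\delta$} if it is consistent on every stream with probability at least $1-\delta$.
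\end{Definition}

\subsection{Committees}

Each teacher will run several copies of a predictor on sparse random samples of its data. We will show that all teachers obtain nearly the same votes, on all examples and at all times.

\begin{Definition}
Fix a predictor $A$ and $b\in\{1,2,\dots,\infty\}$. A \emph{pupil with budget $b$} is given some positions of the stream and keeps a list $\lambda$, initially empty. When given an example, it repeats the following for as long as possible: if $|\lambda|<b$ and $A(\lambda)$ disagrees with an example it has been given, it appends the earliest such example to $\lambda$.

The pupil is \emph{retired} once $|\lambda|=b$. It has \emph{doubted} position $i$ by time $\tau$ if, at the end of some step $\tau'$ with $i\le\tau'\le\tau$, it is not retired and $A(\lambda)$ disagrees with $z_i$.
\end{Definition}

The list is a mistake sequence, so its length is at most $d_A(h)$. Doubt is defined for all positions, including those the pupil is never given. A teacher can determine which of its own positions its pupils have doubted, because their lists change only when it receives an example.

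\begin{Lemma}\label{questions}
Fix a finite stream with target $h$. A pupil can be simulated, step by step, by a deterministic procedure that knows the stream and asks questions of the form ``was the pupil given position $i$?'' in such a way that
\begin{enumerate}
\item no position is asked about twice,
\item each positive answer adds one entry to the list, and
\item every doubted position is asked about.
\end{enumerate}
Consequently, if each position is given independently with probability $\rho$, the expected number of positions ever doubted is at most $\min(b,d_A(h))/\rho$.
\end{Lemma}

\begin{proof}
At step $\tau$ the procedure repeats the following while $|\lambda|<b$. It finds the earliest $i\le\tau$, not yet asked about, such that $A(\lambda)$ disagrees with $z_i$. If there is none, the step ends. Otherwise it asks about $i$ and appends $z_i$ if the answer is positive.

A position already asked about either was not given to the pupil or is on the list, in which case $A(\lambda)$ agrees with it. Skipping these positions therefore produces the same list as the pupil. Properties (1)--(3) follow from the description.

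Whether $i$ is ever asked about is determined by the answers at other positions. So the expected number of positive answers is $\rho$ times the expected number of questions. There are at most $\min(b,d_A(h))$ positive answers.
\end{proof}

The next lemma takes the place of a union bound over the stream.

\begin{Lemma}\label{committee}
Let $(\xi_i)_{i\in I}$ be a finite family of random variables with values in $\bbn\cup\{\infty\}$. Put $p_i(\tau)=\Pr[\xi_i\le\tau]$ and $p_i=\Pr[\xi_i<\infty]$. Suppose that $B\ge1$ and
\[
|\{i:p_i\ge\theta\}|\le(B/\theta)^2\qquad(0<\theta\le1).
\]
Take $t$ independent samples of the family, and let $f_i(\tau)$ be the fraction of them in which $\xi_i\le\tau$. Except with probability $2^{18}B^2e^{-t/128}$, we have $|f_i(\tau)-p_i(\tau)|\le1/16$ for all $i\in I$ and $\tau\in\bbn$.
\end{Lemma}

\begin{proof}
We may assume $t\ge48$, as the claim is otherwise vacuous. At most $2^{14}B^2$ indices have $p_i\ge2^{-7}$. By the Dvoretzky--Kiefer--Wolfowitz inequality, the conclusion fails for each of them with probability at most $2e^{-t/128}$.

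For $r\ge7$, at most $4^{r+1}B^2$ indices have $2^{-r-1}\le p_i<2^{-r}$. Failure at such an index requires $\xi_i$ to be finite in at least $a=\lceil t/16\rceil$ samples. This has probability at most
\[
\binom ta p_i^a\le(16e\,p_i)^a\le2^{-(r-6)t/16}.
\]
The products $4^{r+1}B^2\,2^{-(r-6)t/16}$ decrease by a factor of at least two as $r$ increases, so their sum is at most $2^{17}B^22^{-t/16}$. Adding the two contributions proves the claim.
\end{proof}

\begin{Lemma}\label{uni-upper}
For every predictor $A$ with $d_A(h)<\infty$ for all $h\in\cH$, every $k\ge2$ and every $\delta$, there is a $k$-team with error $\delta$ under uniform routing that has the following property. If $d\ge1$ and the target satisfies $d_A(h)\le d$, then each teacher passes $O(d\log(dk/\delta))$ examples. The team does not depend on $d$, and it is computable if $A$ is.
\end{Lemma}

\begin{proof}
For each \emph{level} $\ell\ge0$, put $b=2^\ell$ and let $t$ be the least positive integer with
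\begin{equation}\label{choice}
k\big(2^{18}(bkt+1)^2+1\big)e^{-t/128}\le\delta\,2^{-\ell-1}.
\end{equation}
Thus $t=O(\log(bk/\delta))$. Put $\rho=1/(kt)$.

\emph{The teachers.} At each level, each teacher has a committee of $t$ pupils with budget $b$. It gives each example it receives to a random set $J$ of these pupils. A non-empty $J$ is chosen with probability $k\rho^{|J|}(1-\rho)^{t-|J|}$, and the empty set with the remaining probability. This is possible because $k(1-(1-\rho)^t)\le kt\rho=1$. The teacher receives each position with probability $1/k$. Hence its $t$ pupils are given \emph{independent} samples of the whole stream, each containing every position independently with probability $\rho$. Committees of different teachers are dependent, which will not matter.

A level is \emph{open} for a teacher once each of its lower committees has a retired pupil. Only open levels need to be simulated, since the teacher can replay its data when a level opens. For each open level, the teacher passes those of its own examples that at least a quarter of the committee has doubted, up to a limit of $16bt$ for that level. In addition, $T_1$ passes every entry of its pupils' lists at open levels, tagged with the level and the pupil.

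\emph{The learner.} The learner takes the least level at which fewer than a quarter of the pupils of $T_1$ are retired. This level exists, because no pupil with $b>d$ retires, and it is open for $T_1$. The hypothesis follows the passed examples where they apply. Elsewhere it is the majority vote of the unretired pupils of $T_1$ at this level.

\emph{Cost.} A level can open only if $b\le2d$, and it contributes at most $17bt$ messages. Summing over the levels gives $O(d\log(dk/\delta))$.

\emph{Consistency.} Fix a finite stream and a level. For a single pupil, let $\xi_i$ be the first time by which it has doubted $i$, and let $\xi_*$ be the time at which it retires. The law of this family is the same for all teachers. Lemma \ref{questions} gives $\sum_{i\ne*}p_i\le bkt$. Hence Lemma \ref{committee} applies to each committee with $B=bkt+1$. We write $f^j$ for the fractions in the committee of $T_j$.

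The set $Z=\{i\ne*:p_i\ge1/8\}$ is not random and has at most $8bkt$ elements. A given teacher receives more than $16bt$ of them with probability at most $e^{-8bt/3}$. By (\ref{choice}), with probability at least $1-\delta$ the following hold at all levels and for all teachers:
\begin{itemize}
\item $|f_i^j(\tau)-p_i(\tau)|\le1/16$ for all $\tau$ and all $i$, including $i=*$;
\item $T_j$ receives at most $16bt$ positions of $Z$.
\end{itemize}
Assume this. A position doubted by a quarter of a committee has $p_i\ge3/16$ and lies in $Z$. So the limits never prevent an example from being passed.

Let $\ell$ be the level used by the learner at time $\tau$. At each lower level $f^1_*(\tau)\ge1/4$, so $f^j_*(\tau)\ge1/8$ for every $j$. Thus $\ell$ is open for all teachers. Suppose that the vote at level $\ell$ is wrong on $z_i$, where $i\le\tau$, and that $i$ was assigned to $T_j$. At least half of the unretired pupils of $T_1$ disagree with $z_i$, so $f^1_i(\tau)\ge3/8$. It follows that $f^j_i(\tau)\ge1/4$. Therefore $T_j$ has passed $z_i$, and the hypothesis agrees with it.
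\end{proof}

We next show that the logarithmic factor cannot be removed, even for constant $\delta$. Let $\cG^D$ be the class of functions on $[D]\times\bbn^2$ whose restriction to each copy of $\bbn^2$ lies in $\cG$. Predicting separately on the copies shows that $\ldim(\cG^D)\le3D$.

\begin{Lemma}\label{uni-lower}
For $0<\delta\le1/4$, every $2$-team for $\cG^D$ with error $\delta$ under uniform routing has cost $\Omega(D\log(D/\delta))$.
\end{Lemma}

\begin{proof}
Let $m$ be the cost. We prove that $m>gD/96$ for every integer $g\ge1$ with $48\delta\,4^g<D$. This suffices: if there is no such $g$, then $D\log(D/\delta)$ is bounded, and $m\ge1$ by Proposition \ref{one}.

We draw a stream in $D$ independent phases. Phase $a$ uses the square $[2g]^2$ in the $a$th copy and has one of three equally likely forms.
\begin{enumerate}
\item Present the cells of a random column in random order, labelled $0$.
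\item Present the cells of a random row in random order, labelled $1$.
\item Choose $u\in[g]$ and a cell $x$ uniformly. Present $u-1$ other distinct random cells of its column, labelled $0$. Then present $u-1$ other distinct random cells of its row, labelled $1$. Finally, present $x$ with a random label.
\end{enumerate}
The stream is realizable by Example \ref{grid}. By averaging, we may fix the team's coins so that it fails with probability at most $\delta$ over the stream and the routing.

Condition on everything before a phase. Let $\alpha_u$ be the probability that $T_1$, if now given $u$ distinct random cells of a random column with label $0$, speaks at the last one. Define $\beta_u$ likewise for $T_2$, using a row and label $1$. Call the phase \emph{costly} if $\sum_{u\le g}(\alpha_u+\beta_u)\ge g/2$.

In form (1), $T_1$ receives at least $g$ cells with probability at least $1/2$, independently of which cells they are. The same holds for $T_2$ in form (2). So a costly phase produces at least $g/12$ messages in expectation, and the expected number of costly phases is at most $24m/g$. Suppose that $m\le gD/96$. Then with probability at least $1/2$, at least $D/2$ phases are not costly.

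Consider form (3) in a phase that is not costly. With probability at least $1/2$ over $u$ and the cells, $T_1$ would be silent at $(x,0)$ after receiving the column cells, and $T_2$ would be silent at $(x,1)$ after receiving the row cells. For either value $y$, the probability that $x$ has label $y$ and that this phase routes its negative examples to $T_1$ and its positive examples to $T_2$ is $4^{-u}$. These two outcomes give the same hypothesis, so one of them is a failure. The conditional probability of failure in the phase is therefore at least $4^{-g}/6$.

Let $Y$ count the phases that are not costly and begin before any failure. With probability at least $1/2-\delta\ge1/4$ we have $Y\ge D/2$. Summing over the phase of the first failure gives
\[
\delta\ \ge\ \frac{4^{-g}}6\,\mathbb E[Y]\ \ge\ \frac{D\,4^{-g}}{48},
\]
contrary to the choice of $g$.
\end{proof}

\begin{Theorem}
Let $k\ge2$ and let the routing be uniform.
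\begin{enumerate}
\item $\cH$ has a $k$-team of finite cost and error $1/4$ if and only if $\ldim(\cH)$ is finite.
\item If $\ldim(\cH)\le d$, where $d\ge1$, then cost $O(d\log(dk/\delta))$ suffices for error $\delta$. For $k=2$, $d\ge3$ and $\delta\le1/4$, some such class requires cost $\Omega(d\log(d/\delta))$.
\item For every uniformly decidable family $\{F_n\}_{n\in\bbn}$ and every $\delta$, there is a computable randomized $k$-team that identifies $F_n$ in the limit from any given informant with probability at least $1-\delta$. Each teacher passes $O(L\log(Lk/\delta))$ examples, where $L=\log_2(n+2)$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Parts (1) and (2) follow from Proposition \ref{one} and Lemmas \ref{uni-upper} and \ref{uni-lower}, with $D=\lfloor d/3\rfloor$.

For (3) we use halving, as in \cite{BF}. Let $r$ be least such that one of the first $2^{2^r}$ sets agrees with $\lambda$, and let $A(\lambda)$ be the majority vote of those among them that do. Each value of $r$ accounts for at most $2^r+1$ mistakes. Hence $d_A(F_n)=O(L)$, and Lemma \ref{uni-upper} applies.
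\end{proof}

If the deterministic automata over a fixed alphabet are listed by size, those with $s\ge2$ states have $L=O(s\log s)$. This gives the bound for regular languages stated in the introduction. By Proposition \ref{locking}, two deterministic teachers have no finite bound under adversarial routing.

\section{Biased Routing}

The preceding construction relies on all pupils having the same law. We now let an adversary influence the routing, so that the committees of different teachers may vote quite differently.

\begin{Definition}
Let $0<\eps\le1/k$. Under \emph{$\eps$-biased routing}, an adversary fixes the stream and, for each position, a distribution on the teachers that gives each of them probability at least $\eps$. The positions are then assigned independently. The team knows $\eps$, but not the distributions. It has \emph{error $\delta$} if it is consistent with probability at least $1-\delta$ for every choice of the adversary.
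\end{Definition}

\begin{Theorem}\label{biased}
Let $k\ge2$ and $0<\eps\le1/k$. Under $\eps$-biased routing, $\cH$ has a $k$-team of finite cost and error $1/4$ if and only if $\ldim(\cH)$ is finite. If $\ldim(\cH)\le d$, where $d\ge1$, then cost $\eps^{-O(d)}\log^2(1/\delta)$ suffices for error $\delta$.
\end{Theorem}

\begin{proof}
Necessity follows from Proposition \ref{one}. For sufficiency, take a predictor with at most $d$ mistakes and use pupils with infinite budget. Put $K=\lceil2/\eps\rceil^d$, and let $t$ be the least positive even integer with
\[
k(512K^3dt+1)2^{-t}\le\delta.
\]
Since $k,d\le K$, we have $t=O(\log(K/\delta))$. Put
\[
u=16K^2t,\qquad\rho=\frac1{2u},\qquad\rho_1=\frac{2\rho}\eps,\qquad C=\Big\lceil\frac{8u^2d}\eps\Big\rceil .
\]

The teacher $T_1$ has $t$ pupils and gives each of its examples to each of them independently with probability $\rho_1$. Every other teacher has $u$ pupils and uses probability $\rho$. Each teacher passes those of its own examples that at least one of its pupils has doubted, up to a limit of $C$. In addition, $T_1$ passes its pupils' lists, with tags. The learner follows the passed examples, and elsewhere the majority vote of the pupils of $T_1$. The cost is at most $C+td=\eps^{-O(d)}\log^2(1/\delta)$.

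Fix a stream of length $N$ and one teacher. Run the procedure of Lemma \ref{questions} to completion for each of its pupils in turn. Consider a question about position $i$, conditioned on all earlier answers. Since positions are independent, only earlier answers about $i$ matter. If one was positive, the teacher certainly received $i$. If all were negative, it received $i$ with conditional probability at least $\eps/2$, because $t\rho_1\le1/2$ and $u\rho\le1/2$. The conditional probability of a positive answer thus lies in
\begin{equation}\label{ranges}
[\rho,\,2\rho/\eps]\ \text{ for }T_1,\qquad[\eps\rho/2,\,\rho]\ \text{ for the other teachers.}
\end{equation}

Compare this with a \emph{reference pupil} that is given each position independently with probability $\rho$. Let $p_i(\tau)$ be the probability that the reference pupil has doubted $i$ by time $\tau$. A possible record of questions and answers up to time $\tau$, with $y\le d$ positive and $a$ negative answers, has reference probability $\rho^y(1-\rho)^a$. By (\ref{ranges}), its conditional probability is at most $K$ times this for a pupil of $T_1$, and at least $1/K$ times this for any other pupil. The record determines which positions have been doubted. So, conditioned on the records of the earlier pupils of its committee, a pupil has doubted $i$ by time $\tau$ with probability
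\begin{equation}\label{compare}
\text{at most }Kp_i(\tau)\text{ for }T_1,\qquad\text{at least }p_i(\tau)/K\text{ for the other teachers.}
\end{equation}
Lemma \ref{questions} also gives $\sum_ip_i(N)\le2ud$.

Let $\tau_i$ be the first time at which $p_i(\tau)\ge1/(16K)$, or $N+1$ if there is none. We bound three bad events.

\begin{enumerate}
\item For some $i$, at least half of the pupils of $T_1$ doubt $i$ before time $\tau_i$. By (\ref{compare}), each does so with conditional probability at most $\min(1/16,Kp_i(N))$. For a given $i$, the event therefore has probability at most
\[
2^t\cdot Kp_i(N)\cdot16^{-(t/2-1)}=16Kp_i(N)2^{-t}.
\]
The sum over $i$ is at most $32Kud\,2^{-t}$.

\item For some $i$ with $\tau_i\le N$ and some $j\ge2$, no pupil of $T_j$ has doubted $i$ by time $\tau_i$. There are at most $32Kud$ such positions. For each pair $(i,j)$, the probability is at most $(1-1/(16K^2))^u\le e^{-t}$.

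\item The simulation of some committee asks more than $C$ questions. Each answer is positive with conditional probability at least $\eps\rho/2$, and $C\eps\rho/2\ge2ud$. But a committee receives at most $ud$ positive answers. Comparison with a binomial variable bounds the probability by $e^{-ud/4}\le e^{-t}$ for each teacher.
\end{enumerate}

The total probability is at most $k(32Kud+1)2^{-t}\le\delta$. Assume that none of these events occurs. By (3) and Lemma \ref{questions}, the limit $C$ never prevents an example from being passed.

Suppose that the vote at time $\tau$ is wrong on $z_i$, where $i\le\tau$. At least half of the pupils of $T_1$ have then doubted $i$, so $\tau\ge\tau_i$ by (1). By (2), every teacher has a pupil that has doubted $i$. The teacher that received $z_i$ has therefore passed it.
\end{proof}

We do not know whether the exponential dependence on $d$ in Theorem \ref{biased} is necessary.

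\section{Teaching at the End of the Stream}

\begin{Definition}
In a \emph{batch team}, each teacher reads its entire share of a finite stream. It then sends a sequence of its own examples together with a string of bits. The \emph{size} of the team is the supremum of the number of examples and bits sent by one teacher. The team has \emph{error $\delta$} if, for every finite stream under uniform routing, the learner's hypothesis agrees with the whole stream with probability at least $1-\delta$.
\end{Definition}

For one teacher this is sample compression. We use the construction of Moran and Yehudayoff \cite{MY}. If $\cH$ has VC dimension $d\ge1$, it compresses every finite realizable sample to $2^{O(d)}$ of its examples and $2^{O(d)}$ bits. From these it recovers a majority vote of $2^{O(d)}$ members of $\cH$ that agrees with the sample. By Sauer's lemma, these votes form a class of VC dimension $v=2^{O(d)}$. In the proof below, the device of grouping points by their probability of error is taken from Aden-Ali et al.~\cite{AHLZ}.

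\begin{Theorem}
Let $k\ge2$. The class $\cH$ has a batch $k$-team of finite size and error $1/4$ if and only if its VC dimension is finite. For VC dimension $d\ge1$, size $2^{O(d)}\log^2(k/\delta)$ suffices for error $\delta$.
\end{Theorem}

\begin{proof}
Present $n$ shattered points with uniformly random labels. For fixed coins, the learner of a team of size $m$ has at most $(2n+3)^{km}$ possible inputs. It therefore succeeds with probability at most $(2n+3)^{km}2^{-n}$. This proves necessity.

For sufficiency, let $t$ be the least positive integer such that
\[
k(2^{18}B^2+1)e^{-t/128}\le\delta,\qquad\text{where }B=(v+1)kt.
\]
Put $\rho=1/(kt)$ and $\mu=8t(v\ln(64B^2+1)+1)$. As in Lemma \ref{uni-upper}, each teacher forms $t$ independent samples of the stream, each containing every position independently with probability $\rho$. It compresses each sample and recovers a hypothesis from each compression. It passes those of its own examples that at least a quarter of these hypotheses misclassify, up to a limit of $2\mu$. The teacher $T_1$ also sends its $t$ compressions. The learner follows the passed examples, and elsewhere the majority vote of the hypotheses of $T_1$. Since $t=O(\log((v+1)k/\delta))$, the size is as claimed.

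Let $p_i$ be the probability that the hypothesis from one sample misclassifies $z_i$. Put $R=\{i:p_i\ge\theta\}$ and $r=|R|$. By Sauer's lemma, the hypothesis has at most $(r+1)^v$ possible sets of errors within $R$. Its set of errors misses the sample, and a fixed set of at least $a$ positions does so with probability at most $e^{-\rho a}$. The expected number of errors in $R$ is at least $\theta r$, so
\begin{equation}\label{count}
\theta r\le\int_0^\infty\min\big(1,(r+1)^ve^{-\rho a}\big)\,da=\frac{v\ln(r+1)+1}\rho .
\end{equation}
As $\ln(r+1)\le\sqrt r$, this gives $r\le(B/\theta)^2$. Substituting back into (\ref{count}) with $\theta=1/8$ shows that $Z=\{i:p_i\ge1/8\}$ has at most $k\mu$ elements.

Apply Lemma \ref{committee}, with $\xi_i=1$ if $z_i$ is misclassified and $\xi_i=\infty$ otherwise. A teacher receives more than $2\mu$ positions of $Z$ with probability at most $e^{-\mu/3}\le e^{-t/128}$. So with probability at least $1-\delta$, every teacher receives at most $2\mu$ positions of $Z$, and its fraction of errors on each $z_i$ is within $1/16$ of $p_i$.

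In that case every example a teacher would pass lies in $Z$, so the limit is harmless. If the vote of $T_1$ is wrong on $z_i$, then at least three eighths of every teacher's hypotheses misclassify $z_i$. The teacher that received $z_i$ has therefore passed it.
\end{proof}

\end{document}
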